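# No Test for Truly Pseudo-Contractive Denoisers Is Polynomial in Both Dimension and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Many convergence proofs for Plug-and-Play (PnP) methods and Regularization by Denoising (RED) need a denoiser that is pseudo-contractive on the whole space, while spectral methods inspect finitely many Jacobians. We ask whether a better inspection could at least ensure closeness, on the noisy data, to a truly pseudo-contractive operator. We prove that no test does this with a number of queries polynomial in the dimension $n$ and the inverse accuracy $1/\delta$. Suppose that an adaptive randomized algorithm accepts all firmly nonexpansive denoisers. Suppose also that it rejects those that differ from each pseudo-contractive operator by $\delta\sigma$ per pixel on a third of the noisy data, where $\sigma$ is the noise level. For small $\delta$ and $n\ge1/\delta$, it then needs $\exp(\delta^{-c})/(2n)$ queries, with $c>0$ absolute. This holds for every image prior, even if the residual is 1-Lipschitz and each query returns all derivatives. For a single image in Gaussian noise, $(n+1)^{O(1/\delta^2)}$ queries suffice. If quadratic residuosity is hard, a polynomial-time test remains impossible when the program of the denoiser is given. Demicontractivity, in contrast, can be tested under every prior with $O(n)$ samples and one linear program.

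## 1 Introduction

For $d\le1$, an operator $T:\mathbb R^n\to\mathbb R^n$ with residual $R=I-T$ is $d$-pseudo-contractive [3] if

$$\|T(x)-T(y)\|^2\le\|x-y\|^2+d\,\|R(x)-R(y)\|^2\qquad\text{for all }x,y. \tag{1}$$

The cases $d=-1$, $d=0$, $d<1$ and $d=1$ give the firmly nonexpansive (FNE), nonexpansive, strictly pseudo-contractive (SPC) and pseudo-contractive (PC) operators. These nested classes underlie much of the convergence theory of PnP [4] and RED [5]. The RED-PRO model [2] uses demicontractivity, which requires (1), with $d<1$, only when $y$ is a fixed point.

Spectral methods promote (1) by penalizing a Jacobian norm at sampled points [6, 7, 8]. Zhang, Zeng, Deng and Wang [1] exhibit pairs on which denoisers trained in this way violate the intended inequality. They obtain a truly SPC denoiser by taking a gradient step on a smooth convex network. They also repeat the request of Cohen, Elad and Milanfar [2] for an efficient way to test a given mapping for demicontractivity.

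This leaves a basic question. Is the weakness of spectral methods due to their choice of test, or does every efficient test share it? One could sample elsewhere, use higher derivatives, or search adversarially for a violating pair.

Exact black-box verification is impossible for a trivial reason, since a defect can be hidden in a tiny ball. Such a defect leaves the denoiser unchanged on almost all inputs. The meaningful task is to detect a denoiser that is *far, on the noisy data,* from every PC operator. We settle whether this can be done with polynomially many queries for each of the classes above. Our contributions are as follows.

1. **A lower bound for every prior.** For small $\delta$ and $n\ge1/\delta$, distinguishing FNE operators from operators $\delta$-far from PC takes $\exp(\delta^{-c})/(2n)$ adaptive queries (Theorem 4.1). This covers every class between FNE and PC. The bound is superpolynomial in $n$ for a suitable inverse-polylogarithmic $\delta$.
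2. **Repair and white-box access.** A similar bound holds for stateless black-box procedures that make every denoiser PC and nearly preserve the FNE ones (Corollary 4.2). At accuracy $n^{-\varepsilon}$, a polynomial-time test that reads the program of the denoiser would decide quadratic residuosity (Theorem 4.3).
3. **What can be tested.** For a single noisy image, the logarithm of the query complexity is $O(\delta^{-2}\log(n+1))$ (Proposition 5.1). Demicontractivity with a given constant can be tested and enforced with $O(n)$ samples under any prior (Proposition 5.2).

The lower bounds are asymptotic and concern tests that accept every FNE operator. Remark 4.10 discusses their scope.

## 2 Related works

### 2.1 Constrained denoisers

Jacobian penalties have been used to learn FNE [6], proximal [7] and pseudo-contractive [8] denoisers. The alternative is to build the constraint into the architecture, as in [1]. Networks that are nonexpansive by construction were recently shown to be universal for vector-valued maps [9, 10]. Computing the exact Lipschitz constant of a network is NP-hard [11]. That result concerns the worst input and does not address distance on a data distribution.

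### 2.2 Property testing

Our formulation follows property testing [12]. The Lipschitz property of real-valued functions on the hypercube has a polynomial-query test [13]. So does coordinatewise monotonicity of real-valued Lipschitz functions on the solid cube [14]. Jha and Raskhodnikova [13] also prove exponential lower bounds for nonadaptive local repair of the Lipschitz property. For convex sets under the Gaussian measure, Chen et al. [15] prove a polynomial lower bound for adaptive one-sided tests and a stretched-exponential one for nonadaptive tolerant tests. Our bound allows adaptivity and two-sided error, and does not ask for tolerance. We know of no earlier superpolynomial bound of this kind for monotone or nonexpansive operators.

Several ingredients are classical. Matchings of violating pairs certify distance in monotonicity testing [16]. We hide such a matching using the birthday bound and a small-bias code of the type in [19]. The new ingredient is a twisted monotone field that transfers discrete hardness to the Gaussian measure. Conditioned on the segments along which this field is rigid, a Gaussian can concentrate near two points. This contrasts with the needle and leaf decompositions of [17, 18], where the conditional measures inherit log-concavity.

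## 3 Preliminaries

For a map $R$, write
$$[R](x,x')=\langle R(x)-R(x'),\,x-x'\rangle .$$
Expanding the square shows that (1) is equivalent to

$$[R](x,y)\ge\tfrac{1-d}{2}\|R(x)-R(y)\|^2. \tag{2}$$

Thus $T$ is PC exactly when $R$ is monotone, and $T$ is FNE exactly when $R$ is FNE. For a matrix $A$,

$$[A^\top R\circ A](x,x')=[R](Ax,Ax'). \tag{3}$$

We write $\Delta$ for the difference of a quantity at two points, and $B_r$ for the closed ball of radius $r$ about the origin. All maps are Lebesgue measurable.

A *prior* is any probability distribution on $\mathbb R^n$. The noisy data are $Y=X+\sigma Z$, where $X$ follows the prior and $Z\sim\mathcal N(0,I)$ is independent of $X$.

**Definition 3.1.** An operator $T$ is *$\delta$-far* from a class if every $S$ in the class satisfies
$$\mathbb P\big(\|T(Y)-S(Y)\|\ge\delta\sigma\sqrt n\big)\ge\tfrac13 .$$

**Definition 3.2.** A *query* at $y$ returns the germ of $T$ at $y$, and hence its value and all derivatives that exist there. A *$\delta$-test* is an adaptive randomized query algorithm for operators with 1-Lipschitz residual. It accepts each FNE operator, and rejects each operator $\delta$-far from PC, with probability at least $2/3$. It knows the prior and $\sigma$, and its computation is unrestricted.

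The next proposition combines a family of monotone maps indexed by a position-dependent parameter $a(x)$. Its proof is in Appendix A.

**Proposition 3.3.** *Let $r>0$, $0<\eta\le1$ and $L\ge1$. Let $a:B_{3r}\to\mathbb R^j$, $M:B_{3r}\to\mathbb R^k$ and $\mathcal G:\mathbb R^j\times B_{3r}\to\mathbb R^k$ be $L$-Lipschitz, where $B_{3r}\subset\mathbb R^k$. Assume that $M(0)=0$, $\mathcal G(\cdot,0)=0$ and $[M](x,x')\ge\|a(x)-a(x')\|^2$. Put $\chi(x)=\min\{1,(3-\|x\|/r)_+\}$. There are $K,K',K''>0$, depending only on $L,\eta$ and polynomially bounded in $L/\eta$, such that*

$$R(x)=\frac1{K''}\Big(\chi(x)\big(\mathcal G(a(x),x)+KM(x)+\eta x\big)+K'\big(x-\operatorname{proj}_{B_r}x\big)\Big) \tag{4}$$

*has the following properties on $\mathbb R^k$.*

- *(i) $R$ is 1-Lipschitz and $R(0)=0$.*
- *(ii) If every $\mathcal G(a,\cdot)$ is monotone on $B_{3r}$, then $R$ is FNE.*
- *(iii) If $x,x'\in B_r$ and $[M](x,x')=0$, then $K''[R](x,x')=[\mathcal G(a(x),\cdot)](x,x')+\eta\|x-x'\|^2$.*

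We next fix a code. Let $Q$ be a large power of 4 and $m=Q^2$. Let $\mathcal C\subset\{\pm1\}^m$ consist of the vectors
$$v_f=\big((-1)^{\operatorname{Tr}(yf(x))}\big)_{x,y\in\mathbb F_Q},\qquad f\in\mathbb F_Q[x],\quad\deg f\le\sqrt Q,$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. This is a group under coordinatewise multiplication, of size $N\ge2^{m^{1/4}}$. Since $\langle v_f,v_g\rangle=Q\cdot\#\{x:f(x)=g(x)\}$, distinct codewords satisfy

$$0\le\langle v,v'\rangle\le m^{3/4}. \tag{5}$$

A *labelling* assigns to each $v\in\mathcal C$ a vector $\lambda_v\in\{0\}\cup\{\pm w/\sqrt m:w\in\mathcal C\}$. It is *free* if no codeword $w$ is used twice. It is *paired* if at least a tenth of $\mathcal C$ splits into disjoint pairs $\{v,\bar v\}$ with $\lambda_{\bar v}=-\lambda_v\ne0$. The following birthday bound is proved in Appendix B.

**Proposition 3.4.** *There are a random free labelling and a random paired labelling for which the acceptance probabilities of any adaptive algorithm reading $q$ labels differ by at most $q^2/N$.*

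In the construction, $m$ is sufficiently large, and *polynomial* means bounded by a fixed power of $m$, uniformly in $\lambda$. A family $(R_\lambda)$ is *local* if the germ of $R_\lambda$ at each point is determined by the labels of at most $m$ codewords, which depend only on the point. It is *admissible* if, in addition, every $R_\lambda$ is 1-Lipschitz and vanishes at zero, and $R_\lambda$ is FNE whenever $\lambda$ is free.

## 4 Hardness of testing truly PC denoisers

### 4.1 Main results

**Theorem 4.1.** *There are absolute constants $c,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$, $n\ge1/\delta$ and $\sigma>0$, there are random operators $T_{\rm yes},T_{\rm no}$ on $\mathbb R^n$, with 1-Lipschitz residuals, such that:*

- *(i) $T_{\rm yes}$ is always FNE.*
- *(ii) $T_{\rm no}$ is always $\delta$-far from PC, under every prior.*
- *(iii) For any adaptive randomized algorithm making at most $q$ queries, the probabilities of accepting $T_{\rm yes}$ and $T_{\rm no}$ differ by at most $(qn)^2\exp(-2\delta^{-c})$.*

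*Consequently, under every prior, a $\delta$-test needs at least $\exp(\delta^{-c})/(2n)$ queries.*

For large $n$, the choice $\delta=1/n$ gives $\exp(n^c)/(2n)$ queries, and $\delta=(\log n)^{-2/c}$ gives $n^{\log n-1}/2$. Part (iii) applies to a threshold on any penalty computed from $q$ queries, including sampled spectral norms and adversarial searches.

**Corollary 4.2.** *Under the same assumptions, fix a prior. Consider a procedure that, given a random seed $\omega$ and a point $y$, makes at most $q$ queries to $T$ and returns $\widetilde T_\omega(y)$. Suppose that $\widetilde T_\omega$ is PC for every seed and every $T$ with 1-Lipschitz residual. Suppose also that for every FNE operator $T$,*
$$\mathbb P_{\omega,Y}\big(\|\widetilde T_\omega(Y)-T(Y)\|\ge\delta\sigma\sqrt n\big)\le\tfrac16 .$$
*Then $q+1\ge\exp(\delta^{-c})/(3n)$.*

*Proof.* The displayed event can be checked with $q+1$ queries. Its probability is at most $1/6$ for $T_{\rm yes}$ and at least $1/3$ for $T_{\rm no}$. Apply Theorem 4.1(iii). $\square$

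In the *quadratic residuosity problem* [21], one is given a product $\mathsf N$ of two distinct primes congruent to 3 modulo 4, and an integer $g_0$ with Jacobi symbol $(g_0/\mathsf N)=1$. One must decide whether $g_0$ is a square modulo $\mathsf N$. A *program* for $T$ is a string from which a fixed algorithm computes $T(y)$, for rational $y$, in time polynomial in the input length and the number of requested bits.

**Theorem 4.3.** *Fix $0<\varepsilon\le1$ and $\sigma=1$. From $(\mathsf N,g_0)$ one can compute in polynomial time a program for an operator $T$ on $\mathbb R^n$, with 1-Lipschitz residual and $n$ polynomial in $\log\mathsf N$. If $g_0$ is not a square, then $T$ is FNE. If $g_0$ is a square, then $T$ is $n^{-\varepsilon}$-far from PC under every prior.*

The proof is in Appendix F. Both theorems use one construction, which passes from the code to the hypercube, then to the Gaussian measure, and finally to arbitrary noisy data.

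### 4.2 Hiding violations in a code

Put $\ell=3\log_2m$, $m_1=(1+\ell)m$ and $\Gamma=36(1+\ell)$. For $s,u\in\mathbb R^m$, define

$$\phi_v(u)=\Big(\frac{\langle u,v\rangle}{m}-\frac18\Big)_+,\qquad
G_\lambda(s,u)=\Big(s-2\sum_{v\in\mathcal C}\phi_v(u)\lambda_v,\ \ \frac9{8m}\sum_{v\in\mathcal C}\phi_v(u)\,v\Big). \tag{6}$$

**Proposition 4.4.** *On the region $\|u\|^2\le\Gamma m$, the family $(G_\lambda)$ is local and 2-Lipschitz, and $G_\lambda$ is monotone if $\lambda$ is free. Suppose that $\lambda_{\bar v}=-\lambda_v\ne0$, that $t=\langle s,\lambda_v\rangle\in[3/4,1]$, and that $\bar s=s-2t\lambda_v$. Then*
$$[G_\lambda]\big((s,v),(\bar s,\bar v)\big)\le-1 .$$

*Proof.* Suppose that $j$ codewords satisfy $\langle u,v\rangle\ge m/16$. Summing these inequalities and using Cauchy–Schwarz and (5) gives
$$j^2/256\le\Gamma(j+j^2m^{-1/4}).$$
Hence $j\le512\Gamma$. All other $\phi_v$ vanish near $u$. This proves locality and bounds the Lipschitz constant by $1+2048\Gamma/\sqrt m\le2$.

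Let $\lambda$ be free. For two points of the region, at most $1024\Gamma$ differences $\Delta\phi_v$ are nonzero. By (5), the Gram matrix of their labels has norm at most $1+1024\Gamma m^{-1/4}\le9/8$. Since $\Delta\phi_v\langle v,\Delta u\rangle/m\ge(\Delta\phi_v)^2$,

$$\begin{aligned}[G_\lambda]&\ge\|\Delta s\|^2-2\Big\langle\Delta s,\sum_v\Delta\phi_v\lambda_v\Big\rangle+\frac98\sum_v(\Delta\phi_v)^2\\
&\ge\frac98\sum_v(\Delta\phi_v)^2-\Big\|\sum_v\Delta\phi_v\lambda_v\Big\|^2\ge0 .\end{aligned}$$

Finally, (5) gives $G_\lambda(s,v)=(s-\frac74\lambda_v,\frac{63}{64m}v)$ and $\|v-\bar v\|^2\le2m$. The stated pairing is therefore at most $4t^2-7t+2\le-1$. $\square$

The code is a negligible part of the hypercube. In Appendix C we place a copy of (6) on each of its cosets and obtain the following.

**Proposition 4.5.** *There are an admissible family $(F_\lambda)$ on $\mathbb R^m\times\mathbb R^{m_1}$ and $\beta_1\in(0,1]$, with $1/\beta_1$ polynomial, such that the following holds. For each paired $\lambda$ there are a permutation $u\mapsto\bar u$ of $\{\pm1\}^{m_1}$ and orthogonal matrices $O_u$ for which*
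$$\|(s,u)\|\le2\sqrt{m_1}\quad\text{and}\quad[F_\lambda]\big((s,u),(O_us,\bar u)\big)\le-\beta_1$$
*with probability at least $1/160$, when $s\sim\mathcal N(0,I_m)$ and $u$ is independent and uniform.*

### 4.3 A twisted monotone field

So far the construction relies on the gaps between codewords. A Gaussian measure has no such gaps, and the next identity creates them. We regard $\mathbb C^h$ as the real inner product space $\mathbb R^{2h}$.

**Proposition 4.6.** *For $(z,w)\in\mathbb R\times\mathbb C^h$, let*
$$a(z,w)=\frac{w}{1+\mathrm iz},\qquad M_0(z,w)=\big(z\|a\|^2,\ (1-\mathrm iz)a\big).$$
*Then*

$$[M_0]\big((z,w),(z',w')\big)=(1-zz')\,\|a-a'\|^2. \tag{7}$$

*Proof.* Since $w=a+\mathrm iza$, the $w$-component contributes
$$\big\langle\Delta a-\mathrm i\Delta(za),\ \Delta a+\mathrm i\Delta(za)\big\rangle=\|\Delta a\|^2-\|\Delta(za)\|^2 .$$
The $z$-component contributes
$$(z-z')(z\|a\|^2-z'\|a'\|^2)=\|\Delta(za)\|^2-zz'\|\Delta a\|^2 .$$
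Adding the two gives (7). $\square$

On $|z|\le1/2$, the pairing (7) controls changes in $a$ and vanishes when $a$ is unchanged. Proposition 3.3 therefore lets us prescribe a different monotone map on each segment $\{a=\text{const}\}$.

Now let $w$ be a high-dimensional Gaussian vector, so that $\|w\|$ is almost deterministic. Then $\|a\|^2=\|w\|^2/(1+z^2)$ almost determines $|z|$ and says nothing about its sign. A product of these blocks thus places a hypercube on each typical level set of $a$. Appendix D makes this precise.

**Proposition 4.7.** *There are an admissible family $(R_\lambda)$ on $\mathbb R^k$ and $\beta_2>0$, with $k\ge m$ and with $k$ and $1/\beta_2$ polynomial, such that the following holds. For each paired $\lambda$ there is a coupling $(Z,\bar Z)$ of two standard Gaussian vectors with*
$$\mathbb P\big([R_\lambda](Z,\bar Z)\le-\beta_2\big)\ge1/200 .$$

### 4.4 Arbitrary noisy data

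The noise makes the data nearly uniform on small cubes, whatever the clean image is. In Appendix E we repeat the Gaussian construction on such cubes and over many blocks of pixels.

**Proposition 4.8.** *There is an absolute integer $C_0$ such that, for large $m$, all $n\ge m^{C_0}$ and all $\sigma>0$, there are operators $T_\lambda$ on $\mathbb R^n$, with 1-Lipschitz residuals vanishing at zero, for which:*

- *(i) $T_\lambda$ is FNE if $\lambda$ is free.*
- *(ii) $T_\lambda$ is $m^{-C_0}$-far from PC under every prior if $\lambda$ is paired.*
- *(iii) A query to $T_\lambda$ can be answered by reading at most $n$ labels.*

*Proof of Theorem 4.1.* Let $m$ be the largest power of 16 with $m^{C_0}\le1/\delta$. Apply Proposition 4.8 to the two random labellings of Proposition 3.4. This gives (i) and (ii), and bounds the difference in (iii) by $(qn)^2/N$. Since $m\ge\delta^{-1/C_0}/16$, we have $N\ge2^{m^{1/4}}\ge\exp(2\delta^{-c})$ for $c=1/(5C_0)$ and small $\delta$. A $\delta$-test achieves a difference of at least $1/3$, which gives the query bound. $\square$

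*Remark 4.9.* The hard operators can be placed near any FNE denoiser $T_0$. Choose a set $J$ of at least $m^{C_0}$ pixels and put
$$T(y)=\big(T_\lambda(y_J),\ T_0(0,y_{J^c})_{J^c}\big).$$
Then $\|T(y)-T_0(y)\|\le3\|y_J\|+\|T_0(y)_J\|$. For free $\lambda$ the operator $T$ is FNE. For paired $\lambda$, conditioning on $X$ and $Y_{J^c}$ shows that it is $m^{-C_0}\sqrt{|J|/n}$-far from PC.

*Remark 4.10.* The exponent $c$ is small, and we have not optimized it. The results do not exclude certificates that reject some FNE operators, such as those requiring a fixed spectral margin or a particular architecture. Our residuals are not gradient fields, so we claim no lower bound when $T$ is promised to be a gradient step denoiser. Theorem 4.3 concerns general programs.

## 5 What can be tested

### 5.1 Testing by learning

Hermite expansion, as used for learning in [24], gives an upper bound for Gaussian data.

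**Proposition 5.1.** *If the prior is a point mass and $0<\delta\le1$, there is a $\delta$-test making $(n+1)^{O(1/\delta^2)}$ queries.*

*Proof.* Normalize so that $Y\sim\mathcal N(0,I)$. After one query we may also assume $R(0)=0$, since adding a constant preserves monotonicity. Let $D=\lceil96/\delta^2\rceil$. The Hermite terms of $R$ of degree above $D$ have total squared $L^2$ norm at most $\mathbb E\|\nabla R\|_F^2/D\le n/D$.

There are at most $(n+1)^D$ orthonormal Hermite polynomials $h_\alpha$ of degree at most $D$. Each satisfies
$$\mathbb E\|R(Y)h_\alpha(Y)\|^2\le\mathbb E\|Y\|^2h_\alpha(Y)^2\le n+2D.$$
Estimate their coefficients by averaging over $\lceil96(2D+1)(n+1)^D/\delta^2\rceil$ samples. The resulting polynomial $\widehat R$ has $\mathbb E\|\widehat R-R\|_{L^2}^2\le\delta^2n/48$. It is therefore within $\delta\sqrt n/4$ of $R$ with probability at least $2/3$.

Accept if $\widehat R$ is within $\delta\sqrt n/4$ of a monotone map. This is correct because a $\delta$-far residual has $L^2$ distance at least $\delta\sqrt{n/3}>\delta\sqrt n/2$ from every monotone map. $\square$

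For this prior, and in the range of Theorem 4.1, the logarithm of the query complexity thus lies between $\delta^{-c}-\log(2n)$ and $O(\delta^{-2}\log(n+1))$. In particular, a superpolynomial bound valid for all priors requires $\delta\to0$.

### 5.2 Demicontractive denoisers

Fix $d<1$. By (2), $T$ is $d$-demicontractive if it has a fixed point and every fixed point $z$ satisfies

$$\langle R(y),y-z\rangle\ge\tfrac{1-d}2\|R(y)\|^2\qquad\text{for all }y. \tag{8}$$

This condition is linear in $z$. It also says that $R(y)$ lies in the closed ball $\mathcal B_z(y)$ with center $(y-z)/(1-d)$ and radius $\|y-z\|/(1-d)$.

---

**Algorithm 1** Testing and enforcing demicontractivity

**Require:** $T=I-R$, $d<1$, $\eta\in(0,1)$, and a large absolute constant $C$.

1. Draw $Cn$ independent noisy samples.
2. Use linear programming to find $z$ satisfying (8) at all samples. If there is none, reject.
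3. Accept, and set $\widetilde R_\eta(y)=(1-\eta)\operatorname{proj}_{\mathcal B_z(y)}R(y)+\frac{2\eta}{1-d}(y-z)$.

**Ensure:** $\widetilde T_\eta=I-\widetilde R_\eta$.

---

**Proposition 5.2.** *Under any prior, Algorithm 1 always accepts a $d$-demicontractive operator, and any operator it returns is $d$-demicontractive. For every $\delta>0$, it rejects an operator $\delta$-far from this class with probability at least $2/3$.*

*Proof.* Any fixed point of a $d$-demicontractive operator is feasible in Step 2. The vector $\widetilde R_\eta(y)$ is a convex combination of two points of $\mathcal B_z(y)$, so it satisfies (8). It vanishes at $y=z$, and otherwise has positive inner product with $y-z$. Hence $\widetilde T_\eta$ is $d$-demicontractive with unique fixed point $z$.

The set where (8) fails is the preimage of a homogeneous halfspace of $\mathbb R^{n+1}$ under a map that does not depend on $z$. These sets have VC dimension at most $n+1$. By the $\varepsilon$-net theorem [25], with probability at least $2/3$ the samples meet every such set of probability at least $1/6$.

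On this event, any accepted $z$ satisfies (8) on more than $5/6$ of the noisy data. At those points $\widetilde R_\eta\to R$ as $\eta\to0$, so $T$ is not $\delta$-far. $\square$

This answers the testing question of [2] in the sense of Definition 3.1. The returned operator has only one fixed point, so passing the test does not show that a denoiser supplies a useful constraint set for RED-PRO.

## 6 Conclusion

The failure of spectral methods to guarantee pseudo-contractivity, observed in [1], cannot be removed by a better general-purpose test. Under every prior, algorithms using polynomially many queries in $n$ and $1/\delta$ cannot separate all FNE denoisers from those $\delta$-far from PC. Among the classes considered, only demicontractivity has such a test. This supports building the constraint into the architecture. The optimal exponent $c$, and the complexity of testing with a fixed spectral margin, remain open.

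## References

[1] S. Zhang, Y. Zeng, K. Deng, and H. Wang. Rethinking gradient step denoiser: Towards truly pseudo-contractive operator. *NeurIPS*, 2025.

[2] R. Cohen, M. Elad, and P. Milanfar. Regularization by denoising via fixed-point projection (RED-PRO). *SIAM J. Imaging Sci.*, 14(3), 2021.

[3] F. E. Browder and W. V. Petryshyn. Construction of fixed points of nonlinear mappings in Hilbert space. *J. Math. Anal. Appl.*, 20(2), 1967.

[4] S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.

[5] Y. Romano, M. Elad, and P. Milanfar. The little engine that could: Regularization by denoising (RED). *SIAM J. Imaging Sci.*, 10(4), 2017.

[6] J.-C. Pesquet, A. Repetti, M. Terris, and Y. Wiaux. Learning maximally monotone operators for image recovery. *SIAM J. Imaging Sci.*, 14(3), 2021.

[7] S. Hurault, A. Leclaire, and N. Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*, 2022.

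[8] D. Wei, P. Chen, and F. Li. Learning pseudo-contractive denoisers for inverse problems. *ICML*, 2024.

[9] A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

[10] D. Murari, T. Furuya, and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: The vector-valued case. arXiv:2612.03560, 2026.

[11] A. Virmaux and K. Scaman. Lipschitz regularity of deep neural networks: Analysis and efficient estimation. *NeurIPS*, 2018.

[12] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45(4), 1998.

[13] M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 42(2), 2013.

[14] R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: A dynamical approach. arXiv:2404.17882, 2024.

[15] X. Chen, A. De, S. Nadimpalli, R. A. Servedio, and E. Waingarten. Lower bounds for convexity testing. arXiv:2410.17958, 2024.

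[16] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[17] B. Klartag. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.*, 249, 2017.

[18] K. J. Ciosmak. Leaves decompositions in Euclidean spaces. *J. Math. Pures Appl.*, 154, 2021.

[19] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures Algorithms*, 3(3), 1992.

[20] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory*, 45(6), 1999.

[21] S. Goldwasser and S. Micali. Probabilistic encryption. *J. Comput. System Sci.*, 28(2), 1984.

[22] S. Goldwasser, S. Micali, and R. L. Rivest. A digital signature scheme secure against adaptive chosen-message attacks. *SIAM J. Comput.*, 17(2), 1988.

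[23] S. Artstein, K. Ball, F. Barthe, and A. Naor. On the rate of convergence in the entropic central limit theorem. *Probab. Theory Related Fields*, 129, 2004.

[24] A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[25] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

## A The proof of Proposition 3.3

Take $K=L^2/(2\eta)$ and let $R_0(x)=\mathcal G(a(x),x)+KM(x)+\eta x$. This map vanishes at zero and is $L_0$-Lipschitz, where $L_0=L(L+1)+KL+\eta$. The cutoff $\chi$ is $1/r$-Lipschitz and $\|R_0\|\le3rL_0$. Hence $\chi R_0$, extended by zero, is $4L_0$-Lipschitz.

Take $K'=9L_0$ and $K''=2(13L_0)^2/\eta$. Then $R_1=K''R$ is $13L_0$-Lipschitz, which gives (i).

Under the assumption of (ii), on $B_{3r}$ we have
$$[R_0]\ge-L\|\Delta a\|\|\Delta x\|+K\|\Delta a\|^2+\eta\|\Delta x\|^2\ge\tfrac\eta2\|\Delta x\|^2 .$$
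On $B_{2r}$, the cutoff equals 1 and $I-\operatorname{proj}_{B_r}$ is monotone. Outside $B_{2r}$, the Jacobian of $I-\operatorname{proj}_{B_r}$ is at least $I/2$, and $K'/2-4L_0\ge\eta/2$. The symmetric part of $\nabla R_1$ is therefore at least $\eta I/2$ almost everywhere. Since $R_1$ is Lipschitz,
$$[R_1]\ge\tfrac\eta2\|\Delta x\|^2\ge\|\Delta R_1\|^2/K'' .$$
This proves (ii).

For (iii), $[M](x,x')=0$ forces $a(x)=a(x')$, and $R_1=R_0$ on $B_r$. $\square$

## B The proof of Proposition 3.4

Let $\pi_1:\mathcal C\to\{0,1\}\times\{1,\dots,N/2\}$ be a uniformly random bijection, and let $\pi_2$ be an independent uniformly random bijection in the opposite direction. If $\pi_1(v)=(e,g)$, put
$$\lambda_v^{\rm free}=(-1)^e\pi_2(e,g)/\sqrt m,\qquad\lambda_v^{\rm paired}=(-1)^e\pi_2(0,g)/\sqrt m .$$

Reveal the bijections only as labels are read. Until two inspected codewords share the same $g$, each new label uses a uniformly random unused output of $\pi_2$ in both cases. The two runs can thus be coupled to agree until then.

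After $j$ distinct codewords with no repetition, the next one repeats a value of $g$ with probability $j/(N-j)$. For $q\le N/2$ these probabilities sum to at most $q^2/N$. For larger $q$ the claim is trivial. $\square$

## C The proof of Proposition 4.5

Identify signs with bits by $u=1-2b$. Let $H\in\{0,1\}^{m\times m}$ represent an $\mathbb F_2$-linear projection with kernel $\mathcal C$. Split $u\in\mathbb R^{m_1}$ into blocks $u^0,\dots,u^\ell\in\mathbb R^m$, and put $b^l=(1-u^l)/2$. Define the real affine map
$$g(u)=Hb^0+\sum_{l=1}^{\ell}2^lb^l ,$$
and let $A$ be its linear part.

On the hypercube, $g(u)$ is an integer vector congruent to $Hb^0$ modulo 2. With $\odot$ denoting the coordinatewise product, it follows that
$$v(u)=(-1)^{g(u)}\odot u^0$$
lies in $\mathcal C$. It is uniform on $\mathcal C$ when $u$ is uniform, because $I+H$ projects onto $\mathcal C$. The pair $(g(u),v(u))$ determines $u$.

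**The family.** For $j\in\mathbb Z^m$, put $D_j(s,u)=(s,(-1)^j\odot u^0)$. For $x=(s,u)$, let
$$\mathcal G(a,x)=\sum_{j\in\mathbb Z^m}(1-4\|a-j\|)_+\,D_j^\top G_\lambda(D_jx),\qquad M(s,u)=(0,A^\top Au).$$
The weights have pairwise separated supports, and $[M]=\|\Delta g\|^2$.

Take $r=2\sqrt{m_1}$, so that $\|u^0\|^2\le\Gamma m$ on $B_{3r}$. By Proposition 4.4 and (3), $\mathcal G$ has a polynomial Lipschitz constant there, and each $\mathcal G(a,\cdot)$ is monotone for free $\lambda$. Apply Proposition 3.3 with $a(x)=g(u)$ and $\eta=1/(16m_1)$, and call the result $F_\lambda$. At most one $j$ contributes near each point, so this family is local and hence admissible.

**The violations.** Let $\lambda$ be paired. Call $u$ *matched* if $v=v(u)$ has a partner $\bar v$ and some hypercube point $\bar u$ has $g(\bar u)=g(u)$ and $v(\bar u)=\bar v$. In that case put $O_u=I-2\lambda_v\lambda_v^\top$. Otherwise put $\bar u=u$ and $O_u=I$. The map $u\mapsto\bar u$ is an involution.

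Suppose that $v$ has a partner. We must take $\bar u^0=(-1)^{g(u)}\odot\bar v$, and then $H\bar b^0\equiv Hb^0$ modulo 2. It remains to solve
$$\sum_{l\ge1}2^l\bar b^l=\sum_{l\ge1}2^lb^l+H(b^0-\bar b^0).$$
The last vector has even entries of absolute value at most $m$. Each entry of $\sum_{l\ge1}2^lb^l$ is uniform on the even integers in $[0,2m^3)$, independently of $b^0$. A solution therefore exists except with probability at most $1/m$.

Thus $u$ is matched with probability at least $1/10-1/m$. Given such a $u$, we have $\langle s,\lambda_v\rangle\in[3/4,1]$ with probability greater than $0.067$. Also $\|s\|^2\le3m_1$ with probability tending to one. All three events hold with probability at least $1/160$.

On these events, both $(s,u)$ and $(O_us,\bar u)$ lie in $B_r$, their $M$-pairing is zero, and their squared distance is at most $4+4m_1\le8m_1$. Propositions 3.3(iii) and 4.4 give $K''[F_\lambda]\le-1+1/2$. Take $\beta_1=1/(2K'')$. $\square$

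## D The proof of Proposition 4.7

Put $\alpha=1/m_1$, $\zeta=\beta_1/(160m_1^7)$ and $h=\lceil m_1^2/\zeta^2\rceil$. We work with
$$x=(s,z,w)\in\mathbb R^m\times\mathbb R^{m_1}\times(\mathbb C^h)^{m_1}=\mathbb R^k .$$
Let $\gamma$ be the centered Gaussian measure with independent real coordinates, of variance $\alpha^2$ for $s,z$ and variance $\alpha^2/(2h)$ for $w$.

**The family.** Let $a_j=w_j/(1+\mathrm iz_j)$. Let $M$ vanish in the $s$-component and equal $\frac43M_0(z_j,w_j)$ in block $j$. On $B_{1/2}$, the maps $a$ and $M$ have absolute Lipschitz bounds, and (7) gives $[M]\ge\|\Delta a\|^2$.

Define $\rho_j>0$ by letting $\rho_j^2$ be the point of $[\alpha^6,1]$ nearest to $\alpha^2/\|a_j\|^2-1$, with $\rho_j=1$ if $a_j=0$. It varies only where $\alpha^2/2\le\|a_j\|^2\le\alpha^2$, so $1/\rho_j$ has a polynomial Lipschitz constant in $a_j$. Set
$$A_ax=\big(s/\alpha,\ (z_j/\rho_j)_{j\le m_1}\big),\qquad\mathcal G(a,x)=A_a^\top F_\lambda(A_ax).$$

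For fixed $a$, the map $A_a$ is linear. Hence $\mathcal G(a,\cdot)$ is monotone for free $\lambda$, by (3). For $x\in B_{1/2}$, the Lipschitz constant of $\mathcal G$ is polynomial. Proposition 3.3, with $r=1/6$ and $\eta=\beta_1$, gives a family $(R'_\lambda)$. Its germ at any point uses at most one germ of $F_\lambda$, so it is admissible.

**The coupling.** Let $\lambda$ be paired, $x\sim\gamma$ and $u=\operatorname{sign}z$. With $\bar u$ and $O_u$ from Proposition 4.5, define
$$\bar s=O_us,\qquad\bar z_j=\bar u_j|z_j|,\qquad\bar w_j=\frac{1+\mathrm i\bar z_j}{1+\mathrm iz_j}\,w_j .$$
The map $z\mapsto\bar z$ preserves the law of $z$. Given $z$, the maps on $s$ and on each $w_j$ are orthogonal. Hence $\bar x\sim\gamma$ and $\|\bar x\|=\|x\|$. Moreover $a(\bar x)=a(x)$, so $[M](x,\bar x)=0$ by (7).

Each of the following events has probability tending to one:

- $\|x\|\le1/6$, because $\mathbb E\|x\|^2\le3/m_1$.
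- $|z_j|\ge\alpha^3$ for all $j$, because each inequality fails with probability at most $\alpha^2$.
- $\big|\|w_j\|^2/\alpha^2-1\big|\le\zeta$ for all $j$, by Chebyshev's inequality, because each ratio has mean 1 and variance $1/h$.

On these events,
$$\Big|\frac{\alpha^2}{\|a_j\|^2}-1-z_j^2\Big|=(1+z_j^2)\Big|\frac{\alpha^2}{\|w_j\|^2}-1\Big|\le4\zeta .$$
Since $z_j^2\in[\alpha^6,1]$, it follows that $|\rho_j^2-z_j^2|\le4\zeta$, and so $\big||z_j|/\rho_j-1\big|\le4\zeta m_1^6$. Thus $A_ax$ and $A_a\bar x$ are within $\xi=4\zeta m_1^{13/2}\le1$ of $(s/\alpha,u)$ and $(O_us/\alpha,\bar u)$, respectively.

Intersect these events with the event of Proposition 4.5 for $(s/\alpha,u)$. The intersection has probability at least $1/200$. As $F_\lambda$ is 1-Lipschitz, moving each of the two points by at most $\xi$ changes their pairing by at most
$$2\xi(8\sqrt{m_1}+2)\le80\zeta m_1^7=\beta_1/2 .$$
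Proposition 3.3(iii) now gives
$$K''[R'_\lambda](x,\bar x)\le-\beta_1+\beta_1/2+\beta_1/9\le-\beta_1/3 .$$

Finally, write $x=DZ$ with $D$ diagonal and $Z$ standard Gaussian. Since $\|D\|\le1$, the family $R_\lambda=DR'_\lambda\circ D$ is admissible. By (3), the claim holds with $\beta_2=\beta_1/(3K'')$. $\square$

## E The proof of Proposition 4.8

Let $U$ be uniform on $[-1/2,1/2]^{k_1}$, where $k_1=kb$. Let $V:\mathbb R^{k_1}\to\mathbb R^k$ sum the coordinates in $k$ disjoint groups of size $b$ and multiply by $\sqrt{12/b}$. Then $VV^\top=12I$.

The normalized sum of $b$ independent uniform variables has relative entropy $O(1/b)$ with respect to the standard Gaussian [23]. By additivity and Pinsker's inequality, we can choose $b=O(k)$ so that $VU$ is within $10^{-4}$ of $\mathcal N(0,I_k)$ in total variation. Put $\theta=10^{-4}/k_1$ and $\sigma_0=1/\theta$.

**One block.** Let $\operatorname{st}:\mathbb R\to\mathbb R$ be the continuous function that equals $j$ on the plateau $|t-j|\le(1-\theta)/2$, for each $j\in\mathbb Z$, and is affine between consecutive plateaus. Apply it coordinatewise. Both $\operatorname{st}$ and $I-\operatorname{st}$ are $1/\theta$-Lipschitz, and $[\operatorname{st}]\ge\theta\|\Delta\operatorname{st}\|^2$. Define
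$$W_\lambda(y)=\tfrac1{12}V^\top R_\lambda\big(V(y-\operatorname{st}y)\big),\qquad\widehat R_\lambda=\tfrac\theta4\big(\theta W_\lambda+\operatorname{st}\big).$$
This family is local, vanishes at zero, and has Lipschitz constant at most $\frac\theta4(1+1/\theta)\le1$.

If $\lambda$ is free, then $\frac1{12}V^\top R_\lambda\circ V$ is FNE. Writing $\Delta y=\Delta(y-\operatorname{st}y)+\Delta\operatorname{st}$, we obtain
$$\begin{aligned}[\theta W_\lambda+\operatorname{st}]&\ge\theta\big(\|\Delta W_\lambda\|^2-\|\Delta W_\lambda\|\|\Delta\operatorname{st}\|+\|\Delta\operatorname{st}\|^2\big)\\
&\ge\tfrac\theta4\|\theta\Delta W_\lambda+\Delta\operatorname{st}\|^2 .\end{aligned}$$
Thus $\widehat R_\lambda$ is FNE.

**A coupling for one block.** Let $\lambda$ be paired, fix any $x_0\in\mathbb R^{k_1}$, and let $\mu=\mathcal N(x_0,\sigma_0^2I)$. Take $(Z,\bar Z)$ from Proposition 4.7. By maximal coupling, there are uniform vectors $U,\bar U$ with $VU=Z$ and $V\bar U=\bar Z$, except with probability $2\cdot10^{-4}$. All their coordinates lie on the central plateau, except with further probability $2k_1\theta=2\cdot10^{-4}$.

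Let $J$ be an independent sample of $\mu$ rounded to the nearest integer vector. Averaging a density $f$ on the line over unit intervals changes it by at most $\int|f'|$ in $L^1$. Hence the laws of $J+U$ and $J+\bar U$ are each within $k_1/\sigma_0=10^{-4}$ of $\mu$ in total variation.

When $U$ and $\bar U$ lie on the central plateau,
$$[\widehat R_\lambda](J+U,J+\bar U)=\tfrac{\theta^2}{48}[R_\lambda](VU,V\bar U).$$
Put $\beta_3=\theta^2\beta_2/48$. A further maximal coupling gives a coupling of $\mu$ with itself that assigns mass at least $1/200-6\cdot10^{-4}\ge1/250$ to the symmetric set
$$\mathcal V=\big\{(y,\bar y):[\widehat R_\lambda](y,\bar y)\le-\beta_3,\ \|y-\bar y\|_\infty\le1\big\}.$$

Restrict this coupling to $\mathcal V$ and average it with its transpose. The two marginals are now equal and at most $\mu$. Put the missing mass on the diagonal. The result is a coupling of $\mu$ with itself that lies in $\mathcal V$ with probability at least $1/250$ and is diagonal otherwise.

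**Many blocks.** Let $n\ge10^4k_1$ and $\nu=\lfloor n/k_1\rfloor$. Let $R$ act as $\widehat R_\lambda$ on each of $\nu$ disjoint blocks and vanish on the remaining coordinates. It is 1-Lipschitz, and it is FNE for free $\lambda$. Its germ at a point uses at most $\nu m\le n$ labels.

For paired $\lambda$, fix a clean image in $\mathbb R^n$. Couple two noisy copies $Y,\bar Y$ independently across blocks as above, and identically on the remaining coordinates. Then $\|Y-\bar Y\|\le\sqrt n$.

The number of blocks in $\mathcal V$ has mean at least $\nu/250\ge40$ and variance at most its mean. By Chebyshev's inequality it is at least $\nu/500$ with probability at least $9/10$. On this event, for any monotone map $R'$ and $E=R'-R$,
$$\frac{\nu\beta_3}{500}\le[E](Y,\bar Y)\le\sqrt n\,\big(\|E(Y)\|+\|E(\bar Y)\|\big).$$
Since $\nu\ge n/(2k_1)$ and $Y,\bar Y$ have the same law,
$$\mathbb P\Big(\|E(Y)\|\ge\frac{\beta_3\sqrt n}{2000k_1}\Big)\ge\frac9{20}.$$

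This holds for every clean image, and therefore for every prior. So $I-R$ is $\beta_3/(2000k_1\sigma_0)$-far from PC at noise level $\sigma_0$.

For general $\sigma$, take $T_\lambda(y)=y-(\sigma/\sigma_0)R(\sigma_0y/\sigma)$. Choose $C_0$ so that $m^{C_0}$ exceeds both $10^4k_1$ and $2000k_1\sigma_0/\beta_3$. $\square$

## F The proof of Theorem 4.3

Choose a large $m$, polynomial in $\log\mathsf N$, with $N\ge20\mathsf N$. Put $n=m^{\lceil C_0/\varepsilon\rceil}$, so that $n\ge m^{C_0}$ and $n^{-\varepsilon}\le m^{-C_0}$. Number the codewords $0,\dots,N-1$ by the coefficients of their polynomials.

**The labelling.** We use the squaring maps familiar from claw-free permutations [22]. Let
$$\mathcal D=\{0<g<\mathsf N/2:(g/\mathsf N)=1\}.$$
Each invertible square has four square roots. Exactly two have Jacobi symbol 1, and they are negatives of each other. Hence squaring maps $\mathcal D$ bijectively onto the invertible squares, and $|\mathcal D|=\varphi(\mathsf N)/4\ge\mathsf N/7$.

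Write the number of a codeword as $2(t\mathsf N+g)+e$, with $0\le g<\mathsf N$ and $e\in\{0,1\}$. If $g\in\mathcal D$ and $2(t+1)\mathsf N\le N$, let its label be $(-1)^e/\sqrt m$ times the codeword numbered
$$t\mathsf N+\big(g_0^{\,e}g^2\bmod\mathsf N\big).$$
Otherwise let its label be zero. Each label is computable in polynomial time, and the fraction of nonzero labels is at least $\frac9{10}\cdot\frac17>\frac1{10}$.

If $g_0$ is not a square, the two values of $e$ give disjoint ranges, so the labelling is free. If $g_0$ is a square, they give the same range, so it is paired. Proposition 4.8 yields the two stated properties of $T=T_\lambda$.

**Evaluation.** The matrix $H$ is found by Gaussian elimination. All Lipschitz bounds in the construction can be taken to be fixed powers of $m$, which makes its constants computable.

Apart from two large sums, $T_\lambda$ consists of polynomially many arithmetic operations, square roots and explicit piecewise linear functions. Wherever a division is needed, the denominator is at least inverse polynomial. Polynomial working precision therefore suffices. In the sum over $j$ in Appendix C, only the nearest integer vector can contribute.

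It remains to find the nonzero terms of (6). We use the weighted decoding theorem of Guruswami and Sudan [20]. Given nonnegative integer weights $w$ on $\mathbb F_Q^2$ and a threshold $\tau>(D\sum w^2)^{1/2}$, it lists all polynomials $f$ of degree at most $D$ with $\sum_xw(x,f(x))\ge\tau$, in time polynomial in $Q$ and $\sum w$.

Let $\tilde u$ be a rational vector within distance 1 of $u$. Put
$$\hat u(x,t)=\sum_y\tilde u_{x,y}(-1)^{\operatorname{Tr}(yt)},\qquad w(x,t)=\lfloor\hat u(x,t)_+\rfloor .$$
Parseval's identity gives $\sum w^2\le Q\|\tilde u\|^2\le2\Gamma Q^3$. If $\phi_{v_f}(u)>0$, then $\sum_x\hat u(x,f(x))=\langle\tilde u,v_f\rangle\ge Q^2/16$. For large $Q$ it follows that
$$\sum_xw(x,f(x))\ge Q^2/16-Q>\sqrt{2\Gamma}\,Q^{7/4}\ge\Big(\sqrt Q\sum w^2\Big)^{1/2}.$$
With $D=\sqrt Q$, all nonzero terms are therefore found in polynomial time. $\square$
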